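# Mean Estimation from Coarse Data: Short Proofs via Conservation of Mass

Claude

*Autonomous unpublished manuscript*

**Abstract.** A coarse sample of a Gaussian reveals only which cell of a partition contains the draw. Kalavasis, Mehrotra, Zampetakis, Zhou, and Zhu [KMZZZ26] characterized the convex partitions that fail to determine the mean: their cells are parallel slabs. Their proof uses the Hessian of the log-likelihood and the equality cases of two inequalities, variance reduction and Prékopa–Leindler.

We give an elementary proof that uses none of these. If two means give every cell the same probability, then repeating the shift between them cannot increase the probability of any cell. Since probabilities sum to one, it cannot decrease any either. Every cell therefore stays within bounded distance of a whole line of means, and so is a slab.

The proof also covers lower-dimensional cells, provided the usual likelihood formula holds. We show by example that this proviso is needed and that cell boundaries must be ignored; both conventions are implicit in the original proof. Finally, we give a short proof of the polynomial-time estimation theorem of [KMZZZ26], with a better sample bound.

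## 1 Introduction

Rounded, quantized, and censored measurements report a region instead of a point. Such data may still determine the parameters of the underlying distribution, or they may lose some of them entirely. For the mean of a Gaussian observed through convex regions, the dividing line has a simple geometric description. The purpose of this paper is to give it an equally simple proof.

**Problem Setup.** Fix a partition $\mathcal P$ of $\mathbb R^d$ into convex sets, called *cells*. A point is drawn from $\mathcal N(\mu^\star,I)$, and the learner is shown its cell. The task is to recover $\mu^\star$ from independent observations of this kind.

**Prior Results.** Fotakis, Kalavasis, Kontonis, and Tzamos [FKKT21] bounded the sample complexity of this task under a quantitative identifiability assumption. Under the same assumption, [KMZZZ26, Theorem 3.2] gives a polynomial-time algorithm. The main structural result of that paper, its Theorem 3.1, says that identifiability fails exactly when almost all cells are invariant along a common direction.

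**Our Contributions.** We reprove both theorems without using any lemma from these works.

- **Characterization (Theorem 3.1).** The complete proof consists of Proposition 4.1, a classical fact proved here in one paragraph, and Appendix A.
- **Algorithm (Theorem 3.2).** We analyze stochastic gradient descent directly on the given partition. The term $dD^2/\alpha^4$ in the sample bound of [KMZZZ26] improves to $D^2/\alpha^4$.

Read literally, for arbitrary convex partitions and exact slabs, the characterization in [KMZZZ26] is false. Section 3.1 gives two counterexamples and states the theorem in a form that excludes them. This form applies to every partition covered by the original argument, and to more.

**Characterization Techniques.** The original proof finds a direction in which the Hessian of the population log-likelihood vanishes, and deduces that almost every truncated Gaussian has unit variance in that direction. The equality case of a variance inequality [Vem10] then shows that parallel sections of a cell have equal Gaussian measure. Dubuc's equality case of Prékopa–Leindler [Dub77] shows that these sections are translates, and a last computation shows that the translation is zero.

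We instead send the mean to infinity along the line through two indistinguishable means. Conservation of total probability keeps the probability of each cell constant along the way. The only equality case we use is that a nonnegative function with integral zero vanishes almost everywhere.

**Algorithmic Techniques.** To control the gradient noise, [KMZZZ26] treats partitions with bounded cells first and then reduces the general case to them. We observe that the negative log-likelihood of every convex cell has a $1$-Lipschitz gradient. This bounds the noise regardless of the size of the cells, and removes the reduction.

### 1.1 Related Works

**Log-Concavity of Grouped Likelihoods.** Proposition 4.1 is a case of Prékopa's theorem [Pré73], and we include the standard level-set proof (see [BL76]). Its use for grouped data goes back at least to Burridge [Bur81] and Pratt [Pra81]; see also [ABJ22]. It appears in [FKKT21] as convexity of the negative log-likelihood.

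**Rigidity of Gaussian Inequalities.** Cylinders are known equality cases of variance inequalities on convex sets [Liv21]. A recent preprint [GRSS, Section 3.2] derives "unit variance implies translation invariance" from a splitting theorem of Nakamura and Tsuji. That result could replace the second half of the original proof, but it trades one rigidity theorem for another. Our last step is the textbook argument for recession directions of a convex set [Roc70, Section 8].

**Stochastic Optimization.** Our gradient estimator and our use of Pinsker's inequality come from [KMZ25, KMZZZ26]. The other optimization ideas are standard: bounding the noise by smoothness and the noise at the optimum [BM11], step sizes of order $1/k$ [NJLS09], restarts on shrinking balls (as in [KMZ25]), and selection among independent runs [NY83].

## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $B(c,\rho)$ for the closed Euclidean ball, and $\varphi$ for the density of $\mathcal N(0,I)$. For a nonempty convex set $P$, let $\overline P$ be its closure and put

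$$p_\mu(P)=\int_P\varphi(x-\mu)\,dx .$$

The integral is taken with respect to Lebesgue measure on the affine hull of $P$, or the unit mass if $P$ is a point. When $P$ has positive volume, $p_\mu(P)$ is simply its probability under $\mathcal N(\mu,I)$. The truncated Gaussian $\mathcal N(\mu,I,P)$ has density $\varphi(x-\mu)/p_\mu(P)$ on $P$.

### 2.1 The Coarse Observations Model

A family of cells is *measurable* if its union is Lebesgue measurable. A property holds for *almost every* cell if the union of the exceptions has volume zero. We write $\mathcal N_{\mathcal P}(\mu)$ for the law of the cell containing $x\sim\mathcal N(\mu,I)$.

**Definition 1 (Identifiability and Information Preservation [FKKT21, KMZZZ26]).** The partition $\mathcal P$ is *identifiable* at $\mu^\star$ if $\mathcal N_{\mathcal P}(\mu)\ne\mathcal N_{\mathcal P}(\mu^\star)$ whenever $\mu\neq\mu^\star$. For $\alpha\in(0,1]$, it is *$\alpha$-information preserving* at $\mu^\star$ if, for all $\mu$,

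$$d_{\rm TV}\big(\mathcal N_{\mathcal P}(\mu),\mathcal N_{\mathcal P}(\mu^\star)\big)\ge\alpha\, d_{\rm TV}\big(\mathcal N(\mu,I),\mathcal N(\mu^\star,I)\big).$$

Earlier work takes for granted that the likelihood of a cell is the integral of the Gaussian density over it. We give this convention a name.

**Definition 2 (Regular Partition).** A convex partition $\mathcal P$ is *regular* if there is a measure $\nu$ on $\mathcal P$ such that, for every $\mu$, the law $\mathcal N_{\mathcal P}(\mu)$ has density $p_\mu$ with respect to $\nu$.

Since $p_\mu>0$, "almost every" and "$\nu$-almost every" mean the same thing.

If the cells of positive volume cover almost all of $\mathbb R^d$, then $\mathcal P$ is regular, with $\nu$ the counting measure on those cells. This includes all finite and countable partitions. It is also the setting of the characterization proof in [KMZZZ26], which divides by the Gaussian mass of a cell. In this case every $\int\cdot\,d\nu$ below is a sum over cells. The lower-dimensional examples in [FKKT21, KMZZZ26], involving singletons, parallel lines, and ReLU outputs, are regular too (Appendix C).

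## 3 Our Results

### 3.1 Characterization of Identifiability

**Definition 3 (Slab).** For $v\neq0$, a set $S$ is a *slab in direction $v$* if $S+\mathbb Rv=S$.

**Theorem 3.1 (Characterization).** *Let $\mathcal P$ be a regular convex partition of $\mathbb R^d$ and let $\mu^\star\in\mathbb R^d$. For every $v\neq 0$,*

$$\mathcal N_{\mathcal P}(\mu^\star+v)=\mathcal N_{\mathcal P}(\mu^\star)\iff \overline P\text{ is a slab in direction }v\text{ for almost every }P\in\mathcal P .$$

*In particular, $\mathcal P$ fails to be identifiable at $\mu^\star$ if and only if the right-hand side holds for some unit vector $v$.*

The proof is in Appendix A. We add four remarks.

1. **Exact slabs.** If $\overline P$ is a slab, then so is its relative interior, which lies in $P$. So closures can be omitted for closed or relatively open cells. Also, if almost all cells are exact slabs in direction $v$, non-identifiability needs no regularity, since $x$ and $x+v$ almost surely share a cell.

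2. **Boundaries must be ignored.** Split the plane into $\{x_2>0\}\cup\{x_2=0,\ x_1\ge0\}$ and its complement. Both cells are convex, and their probabilities do not depend on the first coordinate of the mean. Neither is an exact slab in any direction.

3. **Regularity cannot be dropped.** Partition $\mathbb R^3=\mathbb C\times\mathbb R$ into the lines
$$L_w=\{((1+it)w,\ t):t\in\mathbb R\},\qquad w\in\mathbb C .$$
This is the affine Hopf fibration [OT15]. The line $L_w$ has direction $(iw,1)$, so no two cells are parallel. The point $(z,t)$ lies in the cell with $w=z/(1+it)$. Under the mean $(0,s)$, the conditional law of $w$ given $t$ is $\mathcal N(0,I_2/(1+t^2))$, and the law of $t^2$ is the same for $s$ and $-s$. Thus the means $(0,1)$ and $(0,-1)$ are indistinguishable, although at most one cell is a slab in any given direction.

4. **Beyond Gaussians.** When the cells of positive volume cover almost all of $\mathbb R^d$, the theorem holds with $\varphi$ replaced by any everywhere positive log-concave density (Remark A.1).

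### 3.2 Polynomial-Time Mean Estimation

We use the kinds of encodings considered in [KMZZZ26]. An observed cell $P$ comes with its affine hull, a separation oracle, and rationals $r_P,R_P>0$ such that $P\cap B(0,R_P)$ contains a ball of radius $r_P$ in that hull. Rational polyhedra can be put in this form in polynomial time [GLS88, Chapter 6]. If all cells have explicit finite descriptions, then the partition is countable and regularity is automatic.

**Theorem 3.2 (Estimation).** *Let $\mathcal P$ be a regular convex partition that is $\alpha$-information preserving at $\mu^\star$, where $\|\mu^\star\|\le D$. There is an algorithm that, given $\alpha$, $D$, and $\varepsilon,\delta\in(0,1)$, returns $\widehat\mu$ with $\|\widehat\mu-\mu^\star\|\le\varepsilon$ with probability at least $1-\delta$. It uses*

$$m=\widetilde O\!\left(\frac{D^2+d/\varepsilon^2}{\alpha^4}\,\log\frac2\delta\right)$$

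*coarse samples, and its running time is polynomial in $m$ and their bit complexity.*

The proof is in Appendix B. If only $\|\mu^\star\|_\infty\le D$ is known, we apply the theorem with radius $\sqrt d\,D$. This recovers the bound stated for that case in [KMZZZ26].

## 4 Overview of Main Proofs

Both proofs start from the following classical fact.

**Proposition 4.1 (Log-Concavity [Pré73]).** *For every nonempty convex set $P$, the function $\mu\mapsto p_\mu(P)$ is positive and log-concave.*

*Proof.* Positivity holds because $P$ has nonempty relative interior. The function $(\mu,x)\mapsto \mathbf 1_P(x)\varphi(x-\mu)$ is log-concave. Choose orthonormal coordinates for $x$ in the affine hull of $P$ and integrate them out one at a time. All partial integrals are at most $1$. So it suffices to show that $u\mapsto\int_{\mathbb R}F(u,s)\,ds$ is log-concave whenever $F$ is bounded and log-concave.

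Fix $u_0,u_1$ and $\theta\in(0,1)$, and write $f_\tau=F((1-\tau)u_0+\tau u_1,\cdot)$. We may assume that $M_0=\sup f_0$ and $M_1=\sup f_1$ are positive. Put $M=M_0^{1-\theta}M_1^\theta$. For $0<a<1$,

$$\{f_\theta>aM\}\supseteq(1-\theta)\{f_0>aM_0\}+\theta\{f_1>aM_1\},$$

and all three sets are nonempty intervals. Comparing lengths and integrating over $a\in(0,1)$ gives

$$\frac{\int f_\theta}{M}\ge(1-\theta)\frac{\int f_0}{M_0}+\theta\frac{\int f_1}{M_1}\ge\frac{(\int f_0)^{1-\theta}(\int f_1)^\theta}{M}.\qquad\square$$

### 4.1 Characterization of Identifiability (Theorem 3.1)

**Step I (Conservation of Mass).** A log-concave sequence with two equal consecutive positive terms attains its maximum there. So if $\mu^\star$ and $\mu^\star+v$ are indistinguishable, no cell is more likely under $\mu^\star+nv$ than under $\mu^\star$, for any integer $n$. The total probability is one under both means, so no cell is less likely either.

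**Step II (Moving the Mean to Infinity).** A cell far from the mean has small likelihood. Hence each cell stays within bounded distance of all the points $\mu^\star+nv$. Segments from a fixed point of the cell to ever more distant points of the cell then approach the two rays in directions $\pm v$.

### 4.2 Main Algorithmic Ideas (Theorem 3.2)

At the current guess $\mu$, the algorithm observes a cell $P$, draws $y\sim\mathcal N(\mu,I,P)$, and moves toward $y$. At $\mu=\mu^\star$, the point $y$ is an ordinary Gaussian sample, so the noise has second moment $d$. Proposition 4.1 makes the gradient $1$-Lipschitz, which carries this bound to every other $\mu$. Information preservation supplies a drift toward $\mu^\star$, and a telescoping sum shows that one round of updates halves the error bound.

## 5 Conclusion

The slab characterization follows from log-concavity of cell likelihoods and the fact that they integrate to one. The same log-concavity controls the noise in the estimation algorithm. For partitions that are not regular, the skew-line example shows that identifiability can fail in other ways. We leave open both the characterization and efficient estimation for such partitions.

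## A Proof of Theorem 3.1 (Characterization)

Write $q_n(P)=p_{\mu^\star+nv}(P)$ for $n\in\mathbb Z$. The two coarse laws agree if and only if $q_1(P)=q_0(P)$ for almost every $P$.

### A.1 From Equal Laws to Slabs

**Step I.** By Proposition 4.1, the increments of $n\mapsto\log q_n(P)$ are nonincreasing. For almost every $P$, the increment from $0$ to $1$ is zero. Later increments are then nonpositive and earlier ones are nonnegative, so $q_n(P)\le q_0(P)$ for all $n$. But $\int q_n\,d\nu=1=\int q_0\,d\nu$. Since $\mathbb Z$ is countable, almost every $P$ satisfies

$$q_n(P)=q_0(P)>0\qquad\text{for all }n\in\mathbb Z.\tag{1}$$

**Step II.** Fix such a cell. For $x\in P$ we have $\|x-\mu\|^2/2\ge \operatorname{dist}(\mu,P)^2/4+\|x-\mu\|^2/4$. Integrating gives

$$p_\mu(P)\le 2^{d/2}e^{-\operatorname{dist}(\mu,P)^2/4}.\tag{2}$$

By (1) and (2), the distances $\operatorname{dist}(\mu^\star+nv,P)$ are bounded. So there are points $x_n\in P$ with $x_n/n\to v$ as $n\to\pm\infty$. Given $x\in P$ and $t\neq0$, let $|n|\to\infty$ with $0<t/n<1$. By convexity,

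$$P\ni\Big(1-\frac tn\Big)x+\frac tn\,x_n\ \longrightarrow\ x+tv .$$

Thus $P+\mathbb Rv\subseteq\overline P$. Taking closures shows that $\overline P$ is a slab in direction $v$.

### A.2 Converse: From Slabs to Equal Laws

Suppose $\overline P+v=\overline P$. The relative boundary of a convex set is null in its affine hull, so

$$q_1(P)=p_{\mu^\star+v}(\overline P)=p_{\mu^\star}(\overline P-v)=p_{\mu^\star}(\overline P)=q_0(P).$$

This completes the proof of Theorem 3.1. $\square$

**Remark A.1.** Let $\xi$ have an everywhere positive log-concave density. For a cell $P$ of positive volume, put $p_\mu(P)=\Pr[\mu+\xi\in P]$. This is positive, and it is log-concave in $\mu$ because marginals of log-concave functions are log-concave [Pré73]. The proof above applies with (2) replaced by $p_\mu(P)\le\Pr[\|\xi\|\ge\operatorname{dist}(\mu,P)]$.

## B Proof of Theorem 3.2 (Estimation)

We first assume exact samples from $\mathcal N(\mu,I,P)$, and remove this assumption in Section B.3.

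### B.1 Noise and Drift

**Lemma B.1.** *Fix $\mu$ and let $r=\|\mu-\mu^\star\|$. Draw $P\sim\mathcal N_{\mathcal P}(\mu^\star)$ and then $y\sim\mathcal N(\mu,I,P)$. Then*

$$\mathbb E\|\mu-y\|^2\le3d+2r^2\qquad\text{and}\qquad \mathbb E\langle\mu-y,\ \mu-\mu^\star\rangle\ge\frac{\alpha^2r^2}{5(1+r)} .$$

*Proof.* Let $\ell_P(\mu)=-\log p_\mu(P)=\frac12\|\mu\|^2-\log\int_Pe^{\langle\mu,x\rangle}\varphi(x)\,dx$. Differentiating,

$$\nabla\ell_P(\mu)=\mu-\mathbb E[y\mid P],\qquad\nabla^2\ell_P(\mu)=I-\operatorname{Cov}(y\mid P).$$

By Proposition 4.1, $\ell_P$ is convex. Hence both the covariance and the Hessian lie between $0$ and $I$. In particular $\nabla\ell_P$ is $1$-Lipschitz, and

$$\mathbb E\big[\|\mu-y\|^2\mid P\big]\le d+\|\nabla\ell_P(\mu)\|^2\le d+2r^2+2\|\nabla\ell_P(\mu^\star)\|^2 .$$

Given $P$, draw $y^\star\sim\mathcal N(\mu^\star,I,P)$. For every $h\in\mathbb R^d$,

$$\mathbb E\,e^{\langle h,\,y^\star-\mu^\star\rangle-\|h\|^2/2}=\mathbb E\,\frac{p_{\mu^\star+h}(P)}{p_{\mu^\star}(P)}=\int p_{\mu^\star+h}\,d\nu=1 ,$$

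so $y^\star\sim\mathcal N(\mu^\star,I)$. By Jensen's inequality, $\mathbb E\|\nabla\ell_P(\mu^\star)\|^2\le\mathbb E\|\mu^\star-y^\star\|^2=d$. This proves the first bound.

By convexity of $\ell_P$, the left side of the second bound is at least

$$K(\mu):=\mathbb E[\ell_P(\mu)-\ell_P(\mu^\star)]=\mathrm{KL}\big(\mathcal N_{\mathcal P}(\mu^\star)\,\|\,\mathcal N_{\mathcal P}(\mu)\big).$$

For $r\le1$, the total variation distance between $\mathcal N(\mu,I)$ and $\mathcal N(\mu^\star,I)$ is $\Pr[|\mathcal N(0,1)|\le r/2]\ge r/3$. Pinsker's inequality and information preservation then give $K(\mu)\ge2(\alpha r/3)^2\ge\alpha^2r^2/5$. Since $K$ is convex and $K(\mu^\star)=0$, it follows that $K(\mu)\ge\alpha^2r/5$ for $r\ge1$. $\square$

### B.2 Halving the Error

**One Run.** Suppose we know that $\mu^\star\in B(c,\rho)$. Set

$$\lambda=\frac{\alpha^2}{5(1+2\rho)},\qquad G^2=3d+8\rho^2,\qquad T=\left\lceil\frac{144\,G^2}{\lambda^2\rho^2}\right\rceil=O\!\left(\frac{\rho^2+d+d/\rho^2}{\alpha^4}\right).$$

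Start from $\mu_0=c$. For $k=1,\dots,T$, observe a fresh cell $P_k$, draw $y_k\sim\mathcal N(\mu_{k-1},I,P_k)$, and set

$$\mu_k=\Pi_{B(c,\rho)}\Big(\mu_{k-1}-\frac{\mu_{k-1}-y_k}{\lambda(k+1)}\Big),$$

where $\Pi$ denotes Euclidean projection. Let $e_k=\mathbb E\|\mu_k-\mu^\star\|^2$. Projection does not increase the distance to $\mu^\star$, so Lemma B.1 with $r\le2\rho$ gives

$$e_k\le\Big(1-\frac2{k+1}\Big)e_{k-1}+\frac{G^2}{\lambda^2(k+1)^2}.\tag{3}$$

Hence $k(k+1)e_k\le(k-1)k\,e_{k-1}+G^2/\lambda^2$. Summing over $k$ yields $e_T\le G^2/(\lambda^2T)\le\rho^2/144$. By Markov's inequality, $\|\mu_T-\mu^\star\|\le\rho/6$ with probability at least $3/4$.

**One Round.** Make $N$ independent runs. Replace $c$ by an output that is within $\rho/3$ of more than half of the outputs, or keep $c$ if there is none. By Hoeffding's inequality, except with probability $e^{-N/8}$, more than half of the outputs are within $\rho/6$ of $\mu^\star$. In that event each of these good outputs qualifies, and every qualifying output is within $\rho/3$ of a good one. So the new center is within $\rho/2$ of $\mu^\star$.

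**All Rounds.** If $D\le\varepsilon$, return $0$. Otherwise start from $(c,\rho)=(0,D)$ and perform $J=\lceil\log_2(D/\varepsilon)\rceil$ rounds with $N=\lceil8\ln(2J/\delta)\rceil$, halving $\rho$ after each. With probability at least $1-\delta/2$, the final center is within $\varepsilon$ of $\mu^\star$. The radii used form a geometric sequence in $(\varepsilon,D]$, so the total number of samples is

$$m=O\!\left(\frac{D^2+dJ+d/\varepsilon^2}{\alpha^4}\,\log\frac{2J}\delta\right).$$

### B.3 Implementing the Sampler

As in [KMZZZ26], we use general-purpose log-concave sampling.

**Fact B.2 ([GLS88, LV06]).** *Let $C\subseteq B(0,R)\subseteq\mathbb R^k$ be a convex set that is given by a separation oracle and contains some ball of radius $r$. One can sample from $\mathcal N(\mu,I,C)$ to total variation error $\zeta$ in time polynomial in $k$, $\log(1/\zeta)$, and the bit lengths of $r$, $R$, and $\mu$.*

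Here the ellipsoid method locates an inner ball, and the Lovász–Vempala algorithm produces the sample.

The radii of the rounds sum to at most $2D$. So every iterate has norm at most $2D$ and lies within $3D$ of $\mu^\star$, even if a round fails. By Lemma B.1, every exact draw satisfies

$$\mathbb E\|y\|^2\le 8D^2+2(3d+18D^2)=6d+44D^2 .$$

Put $R_0=\big\lceil\sqrt{4m(6d+44D^2)/\delta}\,\big\rceil$. By Markov's inequality, $\Pr[\|y\|>R_0]\le\delta/(4m)$.

In place of each exact draw, apply Fact B.2 in the affine hull of $P$ to the set $P\cap[-R,R]^d$, with $R=\max(R_0,R_P)$ and $\zeta=\delta/(4m)$. Conditioning on an event changes a law, in total variation, by the probability of the complementary event. So the exact and implemented algorithms can be coupled to agree on all $m$ draws, except with probability $m\big(\frac{\delta}{4m}+\zeta\big)=\delta/2$. The total failure probability is at most $\delta$.

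Finally, rounding an iterate by at most $\tau$ within $B(c,\rho)$ adds at most $4\rho\tau$ to the right side of (3). With polynomially many bits of precision, this is smaller than the last term of (3), and doubling $T$ absorbs it. The running time is therefore polynomial in $m$ and the bit complexity of the cells. $\square$

## C Regularity of Partitions with Lower-Dimensional Cells

This appendix is not used in the proofs above. It shows that Definition 2 includes the usual uncountable partitions, whose cells have only countably many orientations.

**Proposition C.1.** *Let $\mathcal P$ be a convex partition for which $E=\{(x,x'):x\text{ and }x'\text{ share a cell}\}$ is Borel. Suppose that countably many disjoint Borel sets $U_j$ cover almost all of $\mathbb R^d$, and that each $U_j$ is a union of cells whose affine hulls are translates of a single subspace $V_j$. Then $\mathcal P$ is regular.*

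*Proof.* Write $P_x$ for the cell of $x$. On $U_j$,

$$p_\mu(P_x)=\int_{V_j}\mathbf 1_E(x,x+w)\,\varphi(x+w-\mu)\,dw,$$

which is measurable in $x$. Let $\nu$ have density $1/p_0$ with respect to $\mathcal N_{\mathcal P}(0)$. For a measurable family of cells with union $W\subseteq U_j$, the integral of $p_\mu\,d\nu$ over the family equals

$$\int_W\int_{V_j}\mathbf 1_E(x,x+w)\,\frac{\varphi(x)\,\varphi(x+w-\mu)}{p_0(P_x)}\,dw\,dx .$$

Substitute $(x,w)\mapsto(x+w,-w)$. Wherever the integrand is nonzero, $x$ and $x+w$ share a cell, so the substitution preserves both $P_x$ and membership in $W$. The numerator becomes $\varphi(x+w)\varphi(x-\mu)$, and the integral over $w$ now cancels the denominator. What remains is $\int_W\varphi(x-\mu)\,dx$, the probability of the family under $\mathcal N_{\mathcal P}(\mu)$. Summing over $j$ finishes the proof. $\square$
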